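# Matrix Cube Theorems for Repeated and General Matrix Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matrix Cube Theorem of Ben-Tal, Nemirovski and Roos gives a tight tractable approximation of a semi-infinite LMI whose perturbation blocks are repeated scalars or non-repeated full matrices. We remove this structural restriction. Let a real LMI depend, in an arbitrary linear fashion, on independent matrices bounded in spectral norm. Suppose that a rank-one value of any one of them changes the LMI by a matrix of rank at most $\mu$. Then an explicit polynomial-size approximation is tight within the factor $(1+2\sqrt3)\sqrt\mu$, whatever the number and sizes of the blocks. The order $\sqrt\mu$ is exact for this approximation, and the old factors are retained on the old blocks. For Hermitian LMIs with real scalar and complex full blocks, each repeated at most $r$ times, we prove the factor $4^r/\binom{2r}{r}$. It is the best possible for the standard approximation on this class.

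## 1. Semi-infinite LMIs with matrix perturbation blocks

We consider the constraint

$$
\mathcal A_0(x)+\rho\sum_{k=1}^K\mathcal A_k(x,\Delta_k)\succeq0\qquad\forall\,\big(\Delta_k\in\mathbb R^{p_k\times q_k}:\ \|\Delta_k\|\le1\big),\tag{R$[\rho]$}
$$

where

- $x$ is the design vector and $\rho>0$ is the uncertainty level;
- $\mathcal A_k(x,\Delta)=\sum_{s,t}\Delta_{st}A_k^{st}(x)$;
- $\mathcal A_0(x)$ and $A_k^{st}(x)$ belong to $\mathbb S^m$ and are affine in $x$.

The spectral, nuclear and Frobenius norms are denoted by $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The *response rank* of block $k$ is

$$
\mu_k=\max_{x,a,b}\ \operatorname{Rank}\mathcal A_k(x,ab^T).
$$

Only rank-one perturbations enter this definition. The matrix $\mathcal A_k(x,\Delta)$ may well be nonsingular for other $\Delta$.

### 1.1. Motivation and examples

Below, the matrices $R$, $R_j$ are affine in $x$.

1. **Scalar block of size $d$:** $\delta\,[L^TR+R^TL]$ with $L,R\in\mathbb R^{d\times m}$. Here $\mu_k\le2d$.
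2. **Non-repeated full block:** $L^T\Delta R+R^T\Delta^TL$. Here $\mu_k\le2$.
3. **Full block repeated $r$ times:** $\sum_{j=1}^r[L_j^T\Delta R_j+R_j^T\Delta^TL_j]$. This models $r$ subsystems that share one uncertain matrix. Here $\mu_k\le2r$, whatever the size of $\Delta$.
4. **Symmetric or skew-symmetric block repeated $r$ times.** Substituting $(\Delta\pm\Delta^T)/2$ for $\Delta$ in Example 3 gives exactly this uncertainty, with $\mu_k\le4r$.
5. **Ellipsoidal block:** $q_k=1$. Here $\mu_k$ is the largest rank of a matrix in the ellipsoid.

### 1.2. Complexity status and approximations

Checking (R$[\rho]$) is NP-hard already for scalar blocks [1, 2]. Let $\mathcal X[\rho]$ be its solution set. Let $\mathcal Y[\rho]$ be the projection onto the $x$-space of the solution set of a finite system of LMIs.

**Definition** [1]. The system is an *approximation* of (R$[\rho]$), *tight within the factor* $\theta$, if
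$$\mathcal X[\theta\rho]\subset\mathcal Y[\rho]\subset\mathcal X[\rho].$$

The Matrix Cube Theorem (MCT) [1–3] covers Examples 1 and 2. Its factor is $\vartheta(d)$, where $d$ is the largest size of a scalar block ($d=1$ if there are none). Helton, Klep, McCullough and Schweighofer [4] proved that this factor is sharp and found its value,

$$
\vartheta(d)=\frac{\sqrt\pi\,\Gamma(\frac d2+1)}{\Gamma(\frac{d+1}2)}\le\sqrt{\frac{\pi(d+1)}2},\qquad\vartheta(1)=\frac\pi2,\qquad\vartheta(2r)=\frac{4^r}{\binom{2r}r}.
$$

This is an increasing function, written $\vartheta(2d)$ in [4]. The complex MCT [1, 3] has a factor $O(1)\sqrt d$. Bluhm and Nechita [5] found the sharp factor for Hermitian LMIs with real scalar perturbations only. The extensions to ellitopic norms in [6, 7] again use scalar and non-repeated full blocks.

For Example 3 these results give no bound independent of the block size. Treating the entries of $\Delta$ as independent scalars yields the factor $\sqrt{p_kq_k}\,\vartheta(r)$. Treating the $r$ copies as independent blocks can lose an unbounded factor, because the copies may nearly cancel.

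Scaling bounds for repeated complex full blocks are used in $\mu$-analysis; see [8]. The closest guarantee known to us is Timoney's [9]. It compares the norm and the completely bounded norm of a single complex map $\Delta\mapsto\sum_{j\le r}L_j\Delta R_j$, within the factor $\sqrt r$.

Theorem 1 below covers every system (R$[\rho]$), with a factor that depends on the response ranks alone. Theorem 2 extends the complex MCT to repeated full blocks and determines its best constant. We do not lower the factor on Examples 1 and 2, where it is already sharp.

## 2. Approximating semi-infinite LMIs with matrix perturbation blocks

Superscripts $st$ refer to the $m\times m$ blocks of a block matrix.

**Theorem 1 (Matrix Cube Theorem, General Blocks).** *Consider the following system of LMIs in $x$ and in $U_k\in\mathbb S^{p_km}$, $V_k\in\mathbb S^{q_km}$, $C_k\in\mathbb R^{p_km\times q_km}$:*

$$
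\begin{aligned}
&(a)\quad\begin{bmatrix}U_k&C_k\\C_k^T&V_k\end{bmatrix}\succeq0,\qquad C_k^{st}+(C_k^{st})^T=A_k^{st}(x)\quad\forall k,s,t,\\
&(b)\quad\mathcal A_0(x)\succeq\rho\sum_kX_k,\qquad X_k:=\sum_sU_k^{ss}+\sum_tV_k^{tt}.
\end{aligned}\tag{A$[\rho]$}
$$

*It is an approximation of* (R$[\rho]$)*, tight within the factor $(1+2\sqrt3)\sqrt{\max_k\mu_k}$ provided some $\mu_k$ is nonzero.*

*More precisely, put*

- *$\theta_k=\vartheta(d_k)$ for a scalar block of size $d_k$;*
- *$\theta_k=\pi/2$ for a non-repeated full block;*
- *$\theta_k=(1+2\sqrt3)\sqrt{\mu_k}$ for any other block.*

*The last choice is admissible for every block. If $x$ cannot be extended to a solution of* (A$[\rho]$)*, then there exist $\Delta_k$ with $\|\Delta_k\|\le\theta_k$ such that $\mathcal A_0(x)+\rho\sum_k\mathcal A_k(x,\Delta_k)\not\succeq0$.*

The system (A$[\rho]$) is the complete positivity relaxation of [10], written for a product of spectral-norm balls. The new content is the tightness bound. Parts A and B of the proof follow the scheme of [1, 3].

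### Proof

**A. The system is an approximation.** If $\|\Delta\|\le1$, then $\begin{bmatrix}I&\Delta\\\Delta^T&I\end{bmatrix}\succeq0$. Multiply each block of the matrix in $(a)$ by the corresponding entry of this matrix, and add. The result is positive semidefinite and equals $X_k+\mathcal A_k(x,\Delta)$. Summing over $k$ and using $(b)$ gives (R$[\rho]$).

**B. Reduction to a Gaussian inequality.** For a family $T=(T^{st})_{s\le p,\,t\le q}$ of matrices from $\mathbb S^m$, put

$$
T(a,b)=\sum_{s,t}a_sb_tT^{st},\qquad M(u,v)=[u^TT^{st}v]_{s,t}\in\mathbb R^{p\times q},
$$

so that $u^TT(a,b)v=a^TM(u,v)b$. Define

$$
N(T)=\min\big\{2\|C\|_*:\ C^{st}+(C^{st})^T=T^{st}\ \ \forall s,t\big\},\qquad G(T)=\mathbb E\|M(\xi,\xi)\|_*,
$$

where $\xi\sim\mathcal N(0,I_m)$. The function $N$ is subadditive.

Fix $x$. Let $\mathcal K_k$ be the set of matrices $X_k$ produced by the solutions of $(a)$. It is nonempty and convex, lies in $\mathbb S^m_+$, and is stable under adding positive semidefinite matrices. It is closed, since $\operatorname{Tr}X_k$ is the trace of the matrix in $(a)$. Hence $\rho\sum_k\mathcal K_k$ is closed and convex.

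If $x$ cannot be extended to a solution, then $\mathcal A_0(x)$ lies outside this set. By separation, there is $Z\succeq0$ with

$$
\operatorname{Tr}(Z\mathcal A_0(x))<\rho\sum_k\inf_{X\in\mathcal K_k}\operatorname{Tr}(ZX).\tag{1}
$$

Adding a small multiple of $I$, we may assume $Z\succ0$. Put $T_k^{st}=Z^{1/2}A_k^{st}(x)Z^{1/2}$ and conjugate $(a)$ by $I\otimes Z^{1/2}$. The least trace of a positive semidefinite matrix with off-diagonal block $C$ is $2\|C\|_*$. Therefore the $k$-th infimum in (1) equals $N(T_k)$.

**Lemma 1.**

(i) *If $\operatorname{Rank}T(a,b)\le\mu$ for all $a,b$, then $N(T)\le(1+2\sqrt3)\sqrt\mu\,G(T)$.*

(ii) *If $p=q=1$ and $T$ has at most $d$ positive and at most $d$ negative eigenvalues, then $N(T)\le\|T\|_*\le\vartheta(d)G(T)$. The second inequality is an equality for $T=\operatorname{Diag}\{I_d,-I_d\}$.*

(iii) *If $T(a,b)=L^Tab^TR+R^Tba^TL$, then $N(T)\le\frac\pi2G(T)$.*

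Item (ii) applies to scalar blocks, since
$$2(L^TR+R^TL)=(L+R)^T(L+R)-(L-R)^T(L-R).$$
Thus $N(T_k)\le\theta_kG(T_k)$ for all $k$. Let $M_k(\zeta)=[\zeta^TA_k^{st}(x)\zeta]_{s,t}$. For $\zeta=Z^{1/2}\xi$, inequality (1) gives

$$
\mathbb E\,\zeta^T\mathcal A_0(x)\zeta<\rho\,\mathbb E\sum_k\theta_k\|M_k(\zeta)\|_*.
$$

Fix a realization $\zeta$ for which the same strict inequality holds. Choose $\Delta_k$ with $\|\Delta_k\|\le\theta_k$ and $\operatorname{Tr}(\Delta_k^TM_k(\zeta))=-\theta_k\|M_k(\zeta)\|_*$. Then

$$\zeta^T\Big[\mathcal A_0(x)+\rho\sum_k\mathcal A_k(x,\Delta_k)\Big]\zeta<0.$$

It remains to prove Lemma 1.

**C. Proof of Lemma 1 (ii), (iii).** These two items are known [1–4], and we only recall the reasons.

For (ii), take $C=T/2$ to get $N(T)\le\|T\|_*$. Let $g,h$ be independent standard Gaussian vectors in $\mathbb R^d$. The function
$$(\alpha,\beta)\mapsto\mathbb E\Big|\sum_{j\le d}(\alpha_jg_j^2-\beta_jh_j^2)\Big|$$
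is convex. It is invariant under permutations of $\alpha$, permutations of $\beta$, and the exchange of $\alpha$ and $\beta$. On the simplex $\{\alpha,\beta\ge0,\ \sum_j(\alpha_j+\beta_j)=1\}$ it is therefore minimal at the barycenter. Its value there is $\mathbb E|g^Th|/d=1/\vartheta(d)$.

For (iii), let $C^{st}=l_sr_t^T$, where $l_s^T$ and $r_t^T$ are the rows of $L$ and $R$. Then $\|C\|_*=\|L\|_F\|R\|_F$. On the other hand, the lemma in [1] gives
$$G(T)=2\,\mathbb E\|L\xi\|_2\|R\xi\|_2\ge\tfrac4\pi\|L\|_F\|R\|_F.$$

**D. Proof of Lemma 1 (i).** We split $T$ along the range of a random matrix $T(a,b)$. The part that meets this range is controlled by the noncommutative Khintchine inequality. The remaining part factorizes through a Schur complement, and the factors are controlled by the curvature of the nuclear norm.

Throughout, $a,b,\xi,\eta$ are independent standard Gaussian vectors, and $G=G(T)$.

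*Step 0: three tools.* First, let $c$ be the mean modulus of a standard Gaussian scalar, so that $c^2=2/\pi$ over $\mathbb R$ and $c^2=\pi/4$ over $\mathbb C$. Over either field,

$$
c^2\|B\|_F\le\mathbb E|a^HBb|\le c^2\|B\|_*.\tag{2}
$$

Indeed, we may assume $B=\operatorname{Diag}\{\sigma\}$ with $\sigma\ge0$ and $\sigma\neq0$. The upper bound is the triangle inequality. For the lower bound, average over $a$ and use $(\sum_j\sigma_j^2|b_j|^2)^{1/2}\ge\sum_j\sigma_j^2|b_j|/\|\sigma\|_2$.

Second, let $u,v$ be independent centered Gaussian vectors whose covariance matrices add up to $I$. Then $u\pm v$ are standard, and $4M(u,v)=M(u+v,u+v)-M(u-v,u-v)$. Hence

$$
\mathbb E\|M(u,v)\|_*\le G/2.\tag{3}
$$

Third, for real $p\times q$ matrices $F_1,\dots,F_n$ put

$$
\kappa(F)=\min\big\{\|[Y_1,\dots,Y_n]\|_*+\|[Y'_1;\dots;Y'_n]\|_*:\ F_i=Y_i+Y'_i\big\}.
$$

The first matrix is a block row and the second is a block column. Then

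$$
\frac1{\sqrt n}\sum_i\|F_i\|_*\le\kappa(F)\le\sqrt3\ \mathbb E\Big\|\sum_i\eta_iF_i\Big\|_*.\tag{4}
$$

For the left inequality, pair the $F_i$ with their polar factors. These form a block row and a block column of norm at most $\sqrt n$.

The right inequality, with random signs in place of $\eta_i$, is the Lust-Piquard–Pisier inequality with the constant of Haagerup and Musat [11, Theorem 2.11]. It is stated there for complex square matrices; padding with zeros and taking real parts gives the real rectangular case. To pass to Gaussians, replace each $F_i$ by $\ell$ copies of $F_i/\sqrt\ell$. This does not decrease $\kappa$, as one sees by adding the $\ell$ pieces of a decomposition and dividing by $\sqrt\ell$. Then let $\ell\to\infty$ and use the central limit theorem.

*Step 1: the part that meets a small subspace.* Let $\Pi$ be an orthogonal projector of rank $\nu\le\mu$, and let $\Pi'=I-\Pi$. We claim that

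$$
N(T-\Pi'T\Pi')\le2\sqrt{3\mu}\;G,\tag{5}
$$

where products act on each $T^{st}$.

Consider first a family $vf_{st}^T+f_{st}v^T$, where $v$ is a unit vector. Let $F_i$ be the $p\times q$ matrix of the $i$-th coordinates of the vectors $f_{st}$. A decomposition $F_i=Y_i+Y_i'$ corresponds to a decomposition $f_{st}=y_{st}+y'_{st}$. Take
$$C^{st}=vy_{st}^T+y'_{st}v^T.$$
The block matrix $[vy_{st}^T]$ has the same nonzero singular values as $[Y_1,\dots,Y_m]$. The block matrix $[y'_{st}v^T]$ has those of $[Y'_1;\dots;Y'_m]$. By (4),

$$
N\big((vf_{st}^T+f_{st}v^T)_{s,t}\big)\le2\kappa(F)\le2\sqrt3\ \mathbb E\big\|[\eta^Tf_{st}]_{s,t}\big\|_*.\tag{6}
$$

Now write $\Pi=\sum_{j\le\nu}v_jv_j^T$ with orthonormal $v_j$, and put $W=\frac12\Pi+\Pi'$. Then
$$T-\Pi'T\Pi'=\Pi TW+WT\Pi.$$
This is a sum of $\nu$ families of the above form, with $v=v_j$ and $f_{st}=WT^{st}v_j$. Apply (6) to each of them. Then, for fixed $\eta$, apply both inequalities of (4) to the $\nu$ matrices $M(v_j,W\eta)$. We obtain

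$$
N(T-\Pi'T\Pi')\le2\sqrt3\ \mathbb E\sum_{j\le\nu}\|M(v_j,W\eta)\|_*\le6\sqrt\nu\ \mathbb E\|M(\Pi\xi,W\eta)\|_*.
$$

Since $\frac34\Pi+W^2=I$, inequality (3) applies to $u=\frac{\sqrt3}2\Pi\xi$ and $v=W\eta$. It bounds the last expectation by $G/\sqrt3$, and (5) follows.

*Step 2: the remaining part factorizes.* Let $\nu\le\mu$ be the maximal rank in the family $T(\cdot,\cdot)$. It is attained outside a proper algebraic set, so $B=T(a,b)$ has rank $\nu$ almost surely. Fix such a pair $(a,b)$, and let $\Pi$ be the projector onto the range of $B$. Put
$$H_s=T(e_s,b),\qquad H'_t=T(a,e_t),$$
and consider

$$
Y=T(a+\tau e_s,\,b+\sigma e_t)=B+\tau H_s+\sigma H'_t+\tau\sigma T^{st}.
$$

For small $\tau,\sigma$, the matrix $\Pi Y\Pi$ has rank $\nu$, while $\operatorname{Rank}Y\le\nu$. So the Schur complement vanishes:
$$\Pi'Y\Pi'=\Pi'Y(\Pi Y\Pi)^+Y\Pi',$$
where $+$ denotes the pseudoinverse. Since $\Pi'B=0$, comparing the coefficients of $\tau\sigma$ gives

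$$
\Pi'T^{st}\Pi'=C^{st}+(C^{st})^T,\qquad C^{st}=\Pi'H_sB^+H'_t\Pi'.
$$

Differentiating a Schur complement in this way is a device from the theory of partition rank [12, 13], where it is used to bound ranks. Here we need to bound a norm.

Let $S=\operatorname{sign}(B)$, with $S=0$ on the kernel of $B$, and let $|B|=SB$. Then $C=\Phi S\Psi^T$, where $\Phi$ and $\Psi$ are the block columns with blocks $\Pi'H_s(|B|^+)^{1/2}$ and $\Pi'H'_t(|B|^+)^{1/2}$. Since $2\|C\|_*\le\|\Phi\|_F^2+\|\Psi\|_F^2$, we get

$$
N(\Pi'T\Pi')\le\sum_s\chi(B,H_s)+\sum_t\chi(B,H'_t),\qquad\chi(B,H):=\operatorname{Tr}(\Pi'H|B|^+H).\tag{7}
$$

The right-hand side involves the reciprocals of the nonzero eigenvalues of $B$, which can be arbitrarily large. The next two steps show that its mean is nevertheless small.

*Step 3: curvature of the nuclear norm.* For all symmetric $B$ and $H$,

$$
\liminf_{\tau\to0}\frac{\|B+\tau H\|_*+\|B-\tau H\|_*-2\|B\|_*}{\tau^2}\ge2\chi(B,H).\tag{8}
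$$

To prove this, put $\Omega=\Pi'HB^+-B^+H\Pi'$. This matrix is skew-symmetric, so $S_\tau=e^{\tau\Omega}Se^{-\tau\Omega}$ has norm at most $1$. Therefore

$$
\|B+\tau H\|_*\ge\operatorname{Tr}\big(S_\tau(B+\tau H)\big)=\|B\|_*+c_1\tau+c_2\tau^2+O(|\tau|^3).
$$

In terms of commutators,

$$
c_2=\operatorname{Tr}([\Omega,S]H)-\tfrac12\operatorname{Tr}([\Omega,S][\Omega,B]).
$$

We have
$$[\Omega,S]=\Pi'H|B|^++|B|^+H\Pi',\qquad[\Omega,B]=\Pi'H\Pi+\Pi H\Pi'.$$
Both traces thus equal $2\chi(B,H)$, so $c_2=\chi(B,H)$. Adding the inequalities for $\tau$ and $-\tau$ gives (8).

*Step 4: averaging.* Fix $b$. The function $f(a)=\|T(a,b)\|_*$ is convex and positively homogeneous of degree one. Its second differences are nonnegative, so Fatou's lemma applies to (8). Using $\mathbb Ef(a+\tau e_s)=\mathbb E[f(a)e^{\tau a_s-\tau^2/2}]$, we obtain

$$
2\,\mathbb E_a\chi(B,H_s)\le\lim_{\tau\to0}\mathbb E_a\frac{f(a+\tau e_s)+f(a-\tau e_s)-2f(a)}{\tau^2}=\mathbb E_a[(a_s^2-1)f(a)].
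$$

Sum over $s$. The length and the direction of $a$ are independent, and $\mathbb E\|a\|_2^3=(p+1)\mathbb E\|a\|_2$. Hence
$$\mathbb E[(\|a\|_2^2-p)f(a)]=\mathbb Ef(a).$$
The same argument applies with $a$ and $b$ exchanged. By (7),

$$
\mathbb E\,N(\Pi'T\Pi')\le\mathbb E\|T(a,b)\|_*.
$$

Finally, use the rank bound, the two sides of (2), and (3) with $u=\xi/\sqrt2$, $v=\eta/\sqrt2$:

$$
\mathbb E\|T(a,b)\|_*\le\sqrt\mu\ \mathbb E\|T(a,b)\|_F\le\frac\pi2\sqrt\mu\ \mathbb E|a^TM(\xi,\eta)b|\le\sqrt\mu\ \mathbb E\|M(\xi,\eta)\|_*\le\sqrt\mu\,G.
$$

For almost every $(a,b)$ we have $N(T)\le N(T-\Pi'T\Pi')+N(\Pi'T\Pi')$. Taking expectations and using (5) proves (i), and with it Theorem 1. ∎

**Remark (the order $\sqrt\mu$ is exact, even for one block).** Let $\mathcal A_0=I_m$, $K=1$ and $q=1$. Let $A^1,\dots,A^p$ be an orthonormal basis of $\mathbb S^m$, so that $\mu=m$. Then (R$[\rho]$) holds exactly when $\rho\le1$.

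Since $\sum_s(A^s)^2=\frac{m+1}2I$, the block column $[A^1;\dots;A^p]$ has norm $\sqrt{(m+1)/2}$. Pairing it with $C$ shows that every solution of $(a)$ satisfies
$$\operatorname{Tr}X_1\ge2\|C\|_*\ge m\sqrt{(m+1)/2}.$$
So the tightness factor of (A$[\rho]$) is at least $\sqrt{(\mu+1)/2}$ on this instance. We do not claim that the constant $1+2\sqrt3$ is optimal.

## 3. Applications

**Application I: Lyapunov stability analysis under shared uncertainty.** Consider the system $\dot z=A(t)z$, where $A(t)$ ranges over

$$
\mathcal U_\rho=\Big\{A_*+\rho\sum_k\sum_{j=1}^{r}P_{kj}^T\Delta_kQ_{kj}:\ \|\Delta_k\|\le1\Big\}
$$

and $A_*$ is stable. The Lyapunov stability radius $\rho^*$ is the supremum of those $\rho$ for which some $X\succeq I$ satisfies $A^TX+XA\preceq-I$ for all $A\in\mathcal U_\rho$.

This constraint has the form (R$[\rho]$) with $\mu_k\le2r$. Let $\widehat\rho$ be the supremum of those $\rho$ for which (A$[\rho]$) has a solution with $X\succeq I$. It can be found by bisection, and Theorem 1 gives

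$$
\widehat\rho\le\rho^*\le6.4\sqrt r\ \widehat\rho.
$$

The bound does not depend on the state dimension or on the number and sizes of the $\Delta_k$.

**Application II: the norm of a linear mapping.** Let $\mathcal A_k:\mathbb R^{p_k\times q_k}\to\mathbb S^m$ be linear maps that send rank-one matrices to matrices of rank at most $\mu$. Put

$$
\|\mathcal A\|=\max_{\|\Delta_k\|\le1}\Big\|\sum_k\mathcal A_k(\Delta_k)\Big\|,\qquad\gamma=\min\Big\{\lambda:\ \lambda I\succeq\sum_kX_k,\ X_k\in\mathcal K_k\Big\}.
$$

Then $\gamma$ is the value of a semidefinite program, and
$$\|\mathcal A\|\le\gamma\le(1+2\sqrt3)\sqrt\mu\,\|\mathcal A\|.$$
For $q_k=1$ this estimates the largest norm in a sum of centered ellipsoids, each consisting of matrices of rank at most $\mu$.

## 4. The complex case

Now let the data be complex and $\mathcal A_0(x)$ Hermitian. In (R$[\rho]$) we allow two kinds of blocks, each with multiplicity $r_k$.

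- For $k\in\mathcal I$, the block is $\delta_k[L_k^HR_k(x)+R_k^H(x)L_k]$, with $\delta_k\in[-1,1]$ and $L_k,R_k(x)\in\mathbb C^{r_k\times m}$.
- For $k\notin\mathcal I$, the block is $L_k^H(I_{r_k}\otimes\Delta_k)R_k(x)$ plus its adjoint, with $\Delta_k\in\mathbb C^{p_k\times q_k}$ and $\|\Delta_k\|\le1$.

The second kind includes complex scalar blocks ($p_k=q_k=1$) and non-repeated full blocks ($r_k=1$). For $k\notin\mathcal I$, write $L_k=[L_{k1};\dots;L_{kr_k}]$ with $L_{kj}\in\mathbb C^{p_k\times m}$, and split $R_k(x)$ likewise. We assume that $L_{k1},\dots,L_{kr_k}$ are linearly independent. Otherwise the block can be rewritten with a smaller $r_k$, or dropped.

**Theorem 2 (Matrix Cube Theorem, Complex Case with Repeated Blocks).** *Let $r=\max_kr_k$. Consider the system of LMIs in $x$ and Hermitian $X_k\in\mathbb C^{m\times m}$, $D_k\in\mathbb C^{r_k\times r_k}$:*

$$
\begin{aligned}
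&X_k\succeq\pm[L_k^HR_k(x)+R_k^H(x)L_k],&&k\in\mathcal I,\\
&\begin{bmatrix}X_k-L_k^H(D_k\otimes I_{p_k})L_k&R_k^H(x)\\R_k(x)&D_k\otimes I_{q_k}\end{bmatrix}\succeq0,&&k\notin\mathcal I,\\
&\mathcal A_0(x)\succeq\rho\sum_kX_k.
\end{aligned}\tag{9}
$$

*It is an approximation of* (R$[\rho]$)*, tight within the factor*
$$\vartheta(2r)=4^r\Big/\binom{2r}r\le\sqrt{\pi(r+\tfrac12)}.$$
*For every $r$, no smaller factor is valid for* (9) *on this whole class of problems.*

### Proof

**A. The system is an approximation.** Let $k\notin\mathcal I$ and $\|\Delta\|\le1$. Evaluate the second LMI on the vector $[\zeta;(I\otimes\Delta^H)L_k\zeta]$. Since $D_k\succeq0$, we have $D_k\otimes\Delta\Delta^H\preceq D_k\otimes I$. This gives $X_k+\mathcal A_k(x,\Delta)\succeq0$. For $k\in\mathcal I$ the same conclusion is immediate.

**B. Tightness.** For fixed $x$, the sets $\mathcal K_k$ of admissible $X_k$ have the properties used in Section 2. For closedness, note that linear independence makes $D_k$ bounded when $X_k$ is bounded. So, if $x$ cannot be extended to a solution of (9), then (1) holds with some $Z\succ0$.

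Let $\xi$ be a standard complex Gaussian vector and $\zeta=Z^{1/2}\xi$. By the argument that ends part B of Section 2, it suffices to prove

$$
\inf_{X\in\mathcal K_k}\operatorname{Tr}(ZX)\le\vartheta(2r_k)\ \mathbb E\max_{\Delta_k}\zeta^H\mathcal A_k(x,\Delta_k)\zeta.\tag{10}
$$

Let $k\in\mathcal I$, and put $B=Z^{1/2}\mathcal A_k(x,1)Z^{1/2}$. The choice $X=Z^{-1/2}|B|Z^{-1/2}$ bounds the infimum by $\|B\|_*$. Viewed as a real quadratic form in standard real Gaussians, $\xi^HB\xi$ has nuclear norm $\|B\|_*$ and at most $2r_k$ eigenvalues of each sign. Lemma 1 (ii) gives (10). This case is due to [5].

Let $k\notin\mathcal I$. Drop the index $k$, and put $L_j=L_{kj}Z^{1/2}$ and $R_j=R_{kj}(x)Z^{1/2}$. Define the Gram matrices and the sesquilinear map

$$
P=[\operatorname{Tr}(L_iL_j^H)]\succ0,\qquad Q=[\operatorname{Tr}(R_iR_j^H)],\qquad M(u,v)=\sum_j(R_jv)(L_ju)^H.
$$

The maximum in (10) equals $2\|M(\xi,\xi)\|_*$. The infimum is at most $\operatorname{Tr}(DP)+\operatorname{Tr}(D^{-1}Q)$ for every $D\succ0$. Take
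$$D=P^{-1/2}(P^{1/2}QP^{1/2}+\varepsilon I)^{1/2}P^{-1/2}$$
and let $\varepsilon\downarrow0$. This bounds the infimum by $2\|Q^{1/2}P^{1/2}\|_*$, twice the tracial geometric mean of [9]. So (10) follows from the next lemma, applied with $r=r_k$.

**Lemma 2.** *If $M$ has $r$ terms, then $\vartheta(2r)\,\mathbb E\|M(\xi,\xi)\|_*\ge\|Q^{1/2}P^{1/2}\|_*$.*

*Proof.* Let $\omega$ be uniform on the unit circle. We first show that, for complex matrices $F,F'$ of equal size,

$$
\mathbb E\|F+\omega F'\|_*\ge\tfrac2\pi(\|F\|_*+\|F'\|_*).\tag{11}
$$

This is an instance of the known fact that two-dimensional $\ell_1$ has a unique operator space structure [14]. Here is a direct proof. Pad the matrices to be square, and take unitaries $U,V$ with $\operatorname{Tr}(UF)=\|F\|_*$ and $\operatorname{Tr}(VF')=\|F'\|_*$. Let $\varphi(e^{it})=e^{-it/2}$ for $-\pi<t\le\pi$. For $|z|=1$,
$$\mathbb E\varphi(\omega z)=\tfrac2\pi,\qquad\mathbb E\,\omega\varphi(\omega z)=\tfrac2\pi\bar z.$$
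Hence the unitary matrix $O=U\varphi(\omega V^HU)$ satisfies $\mathbb EO=\frac2\pi U$ and $\mathbb E\,\omega O=\frac2\pi V$. Averaging $\operatorname{Re}\operatorname{Tr}(O(F+\omega F'))$ gives (11).

Let $\eta$ be an independent copy of $\xi$. The vectors $\xi^\pm=(\xi\pm\omega\eta)/\sqrt2$ are standard, and
$$M(\xi^+,\xi^+)-M(\xi^-,\xi^-)=\omega M(\xi,\eta)+\bar\omega M(\eta,\xi).$$
By (11),

$$
\mathbb E\|M(\xi,\xi)\|_*\ge\tfrac2\pi\,\mathbb E\|M(\xi,\eta)\|_*.\tag{12}
$$

Let $a,b$ be further independent standard complex Gaussian vectors, and let $c=\sqrt\pi/2$. Put $u_j=a^HL_j\xi$ and $w_j=b^HR_j\eta$. The vectors $u$ and $w$ are independent, and $b^HM(\xi,\eta)a=u^Hw$. Let $g$ be an independent complex Gaussian vector with covariance $P$. Note that
$$\Big\|\sum_jw_jL_j^H\Big\|_F^2=w^HPw,\qquad\Big\|\sum_j\bar g_jR_j\Big\|_F^2=g^HQg.$$
Apply (2) three times, conditioning successively on $(\xi,\eta)$, on $w$, and on $g$:

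$$
c^2\,\mathbb E\|M(\xi,\eta)\|_*\ge\mathbb E|u^Hw|\ge c^2\,\mathbb E(w^HPw)^{1/2}=c\,\mathbb E|g^Hw|\ge c^3\,\mathbb E(g^HQg)^{1/2}.
$$

The last expectation equals $\mathbb E(\sum_{j\le r}\sigma_j^2|\gamma_j|^2)^{1/2}$. Here $\sigma_j$ are the singular values of $Q^{1/2}P^{1/2}$, and $\gamma_j$ are independent standard complex Gaussians. This is a convex symmetric function of $\sigma$, so it is at least its value at the averaged vector, namely
$$\frac{\sum_j\sigma_j}r\cdot\frac{\Gamma(r+\frac12)}{\Gamma(r)}.$$
Together with (12), this gives

$$
\mathbb E\|M(\xi,\xi)\|_*\ge\frac{\Gamma(r+\frac12)}{\sqrt\pi\,\Gamma(r+1)}\sum_j\sigma_j=\frac{\|Q^{1/2}P^{1/2}\|_*}{\vartheta(2r)}.\qquad\square
$$

**C. Optimality.** We use the example of [4, 5]. Let $m=2r$, $\mathcal A_0=I$ and $J=\operatorname{Diag}\{I_r,-I_r\}$. Take $K$ real scalar blocks $\delta_kK^{-1}O_kJO_k^H$, where the $O_k$ are independent Haar unitaries. They have multiplicity $r$, since $J=L^HR+R^HL$ for $L=[I_r,I_r]$ and $R=\frac12[I_r,-I_r]$.

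In (9) we must have $\operatorname{Tr}X_k\ge m/K$, which forces $\rho\le1$. On the other hand, (R$[\rho]$) holds exactly when

$$\rho\max_{\|\zeta\|_2=1}\frac1K\sum_k|\zeta^HO_kJO_k^H\zeta|\le1.$$

The functions of $\zeta$ in this sum are uniformly Lipschitz, so the law of large numbers holds uniformly on the sphere. As $K\to\infty$, the maximum tends almost surely to $\mathbb E|\xi^HJ\xi|/m$. By the equality case of Lemma 1 (ii), this limit is $1/\vartheta(2r)$. ∎

The example uses real scalar blocks. We do not determine the best factor for structures that contain complex blocks only.

**Corollary 1.** *For $d\ge2$, the least possible value of the universal function in the complex MCT of [1] is $4^d/\binom{2d}d$. Here $d$ is the largest size of a real or complex scalar block, and the full blocks have $L_k\ne0$.*

*Proof.* The system of [1] differs from (9) only for complex scalar blocks, where it requires
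$$\begin{bmatrix}X_k-V_k&L_k^HR_k(x)\\R_k^H(x)L_k&V_k\end{bmatrix}\succeq0.$$
This condition follows from (9) on taking $V_k=X_k-L_k^HD_kL_k$. So the upper bound of Theorem 2 carries over. The example in part C applies unchanged. ∎

**Corollary 2.** *Consider a complex system $\dot z=A(t)z$ with stable nominal matrix $A_*$ and
$$A(t)\in\Big\{A_*+\rho\sum_kP_k^H(I_{r_k}\otimes\Delta_k)Q_k:\ \|\Delta_k\|\le1\Big\},$$
where each $\Delta_k$ is a real scalar or a complex matrix, and $r_k\le r$. Its Lyapunov stability radius has an efficiently computable lower bound that is tight within the factor $4^r/\binom{2r}r$.*

*Proof.* Apply Theorem 2 to the Lyapunov LMI, with $L_k=Q_k$, $R_k(X)=-P_kX$ and perturbations $\Delta_k^H$. ∎
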